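# The computational price of exploration in monotone closed testing with independent, truncated p-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed testing bounds the number of false discoveries simultaneously in all subsets of $n$ hypotheses, but it involves $2^n$ local tests. Katsevich and Ramdas (2020) asked which simultaneous bounds can be matched by computationally efficient ones. We study this question for arbitrary monotone local tests, given as a black box and applied to independent p-values whose values above a cutoff $\lambda$ are replaced by one. We construct a randomized, finite-sample simultaneous bound that evaluates polynomially many tests per set.

Fix $\lambda$, the confidence level and $\epsilon>0$, and let $t\to\infty$ with $t=o(n)$. Whenever closed testing reports at most $t$ false discoveries, our bound is with high probability at most $(1+\epsilon)\,t\log(n/t)/\log(1/\lambda)$. No valid black-box procedure making at most $2^t$ evaluations can guarantee a leading constant below one.

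The logarithmic factor comes from the user's freedom to choose the set. If appending a p-value of one never creates a rejection, an efficient algorithm that chooses the sets itself finds nearly as large ones, losing only a constant factor and an additive logarithmic term. Finally, our guarantee for user-chosen sets becomes impossible when the non-nulls may depend arbitrarily on the nulls, although closed testing remains valid.

**Keywords:** closed testing, false discovery proportion, post hoc confidence bounds, query complexity, martingales.

## 1. Introduction

### 1.1. Closed testing and computation

Let $p_1,\dots,p_n$ be p-values, let $\mathcal H_0\subseteq[n]$ index the nulls, and write $V(R)\equiv|R\cap\mathcal H_0|$. A *simultaneous bound* is a data-dependent function $\overline V$ such that

$$
\Pr\{V(R)\le \overline V(R)\text{ for all }R\subseteq[n]\}\ge1-\alpha. \tag{1}
$$

A scientist may choose $R$ after looking at the data and report $\overline V(R)/|R|$ as a bound on its false discovery proportion (FDP).

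The general construction of such bounds is closed testing (Marcus, Peritz and Gabriel, 1976; Genovese and Wasserman, 2006; Goeman and Solari, 2011). One specifies a *local test* $\phi_S$ of the hypothesis $S\subseteq\mathcal H_0$ for every $S$, and reports the largest overlap between $R$ and an accepted set. Goeman, Hemerik and Solari (2021) showed that admissible bounds must have this form. See Périer, Blanchard and Durand (2026) for a correction to the accompanying notion of coherence.

This optimality theory ignores computation. Even when every local test is easy, the largest overlap can be NP-hard to find (Blanchard, Neuvial and Roquain, 2020). Large-scale applications therefore use tests for which a special shortcut exists, or closed-form bounds such as those of Katsevich and Ramdas (2020), henceforth KR. In their conclusion, KR left open how simultaneous bounds compare once efficiency is required.

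A conservative approximation to the closure cannot settle the matter. Take Bonferroni local tests and $p=0$, so that every nonempty set is rejected. Changing the test of one unknown set of size $\lfloor n/2\rfloor$ to always accept raises the bound for $[n]$ from zero to $\lfloor n/2\rfloor$. Detecting this change takes exponentially many evaluations.

### 1.2. A new class of efficient simultaneous bounds

Statement (1) asks only that $\overline V(R)$ be at least $V(R)$. It may fall below the closed testing bound, and we make use of this freedom.

We try to build an accepted set in one pass through the hypotheses. A hypothesis is *flagged* when including it would sharply reduce the chance of ending with an accepted set. If closed testing certifies $R$, few of its members can be included, so most must be flagged. We then bound the nulls among the flagged hypotheses with an exponential supermartingale of the kind used by KR.

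Table 1 summarizes the resulting guarantees. We also prove that the logarithmic factor in its last row is necessary for black-box procedures, and we identify its leading constant.

| Task | Closed testing gives | Polynomially many evaluations give |
|---|---|---|
| Individual rejections | familywise error $\alpha$ | all the same rejections, with error at most $-\log(1-\alpha)/(1-\lambda)$ |
| Set chosen by the algorithm | size $k$, bound $t$ | size at least $(1-\epsilon)k$, bound $O((t+1)/\epsilon+\log(n/\alpha))$ |
| Set chosen by the user | bound $t$ | bound $O(t\log(e+n/t)+\log(n/\alpha))$ |

*Table 1. Guarantees for monotone local tests and independent p-values truncated at a fixed $\lambda$. The second row also requires condition (4). The last two rows hold with high probability over the algorithm's randomness.*

Section 2 previews the results for knockoffs. Section 3 states them and describes the algorithm. Section 4 relates them to earlier work, and Section 5 concludes. All proofs are in the supplement.

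## 2. An illustration with knockoffs

Knockoff statistics (Barber and Candès, 2015) have null signs that are independent fair coins, given the magnitudes and the non-null signs. Condition on the magnitudes and order the variables by them. Set $p_j=1/2$ for a positive sign $s_j=1$, and $p_j=1$ for a negative sign $s_j=-1$. Truncation at $\lambda=1/2$ then loses nothing.

KR bound the FDP along this one ordering. A geneticist may also want to use a collection $\mathcal G$ of overlapping gene sets, for example by rejecting $S$ when

$$
\max_{G\in\mathcal G}\ \max_{k\le n}\ \prod_{j\le k,\ j\in S\cap G}\Big(1+\frac{s_j}{2}\Big)\ \ge\ \frac{|\mathcal G|}{\alpha}.
$$

This test has level $\alpha$ by Ville's inequality and a union bound. Its closure is an integer program with overlapping constraints.

Suppose that this program has value $t$ for the set the geneticist selects. Without solving it, Theorem 1 returns a valid bound that is with high probability at most

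$$
(1+\epsilon)\,t\log_2(1+n/t)+O_\epsilon\big(t+\log(n/\alpha)\big).
$$

The leading term is roughly the number of bits needed to name $t$ variables. Nothing depends on the form of the test. The same statement holds for any valid tests that are monotone in the signs, even if each $S$ uses a different statistic.

## 3. Main results

Throughout, $n\ge2$, $\alpha\in(0,1/2]$ and $\lambda\in(0,1)$. Except in Theorem 4, we assume

$$
\Pr\{p_j\le s\mid p_{-j}\}\le s\qquad\text{for all }j\in\mathcal H_0,\ s\in[0,1]. \tag{2}
$$

This holds when each null p-value is superuniform and independent of all the other p-values.

Define the *candidates* $\mathcal C\equiv\{j:p_j\le\lambda\}$, their number $m\equiv|\mathcal C|$, and $\mathcal Z\equiv[n]\setminus\mathcal C$. The truncated p-values are $\tilde p_j\equiv p_j$ on $\mathcal C$ and $\tilde p_j\equiv1$ on $\mathcal Z$.

A *monotone family* consists of measurable tests $\phi_S:[0,1]^S\to\{0,1\}$ that are nonincreasing in each coordinate, with $\phi_\varnothing=0$. Its *level* is the largest rejection probability under independent uniform inputs. We always require this to be at most $1/2$. Our benchmark is

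$$
\overline V_{\rm ct}(R)\equiv\max\{|S\cap R|:\phi_S(\tilde p_S)=0\}. \tag{3}
$$

We measure cost by the number of evaluations $\phi_S(x)$. Apart from these evaluations, our algorithms use polynomially many arithmetic operations and uniform random draws.

### 3.1. Bounds for sets chosen by the user

Our first result assumes no symmetry among hypotheses and no relation between the tests of different sets.

**Theorem 1.** *There is a randomized procedure that, for any monotone family, computes $\overline V(R)$ from $O(n^4\log n)$ evaluations per set $R$ and has the following properties.*

1. *Under (2), the bound satisfies (1).*
2. *For every $p\in[0,1]^n$, with probability at least $1-2^{-n}$ over the procedure's randomness, every $R$ satisfies*

$$
\overline V(R)\le\frac{K}{1-\lambda}\Big[t\log\Big(e+\frac mt\Big)+\log\frac n\alpha\Big],\qquad t\equiv\overline V_{\rm ct}(R),
$$

*where $K$ is universal. For any $\epsilon>0$, the procedure can instead be tuned so that part 2 holds with*

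$$
\overline V(R)\le(1+\epsilon)\frac{t\log(1+m/t)}{\log(1/\lambda)}+K_{\lambda,\epsilon}\Big(t+\log\frac n\alpha\Big).
$$

*Terms of the form $t\log(\cdot)$ are zero when $t=0$.*

Part 2 makes no assumption about how the data were generated.

### 3.2. Bounds for sets chosen by the algorithm

A common goal is simply to find a large set with small FDP. With closed testing, this requires a further search over $R$. Nevertheless, the logarithmic factor now disappears.

Call a family *diluting* if appending a p-value of one never creates a rejection:

$$
\phi_{S\cup\{j\}}(x_S,1)\le\phi_S(x_S)\qquad\text{for all }j\notin S. \tag{4}
$$

The Bonferroni, Simes and Fisher tests satisfy (4), as does the test in Section 2.

**Theorem 2.** *There is a randomized procedure that, for any diluting monotone family, uses $O(n^5\log n)$ evaluations to produce a list of polynomially many pairs $(D,U)$ with the following properties.*

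1. *Under (2), with probability at least $1-\alpha$, every listed pair satisfies $V(D)\le U$.*
2. *For every $p$, the following holds with probability at least $1-2^{-n}$ over the procedure's randomness. For every $R$ and $\epsilon\in(0,1)$, some listed pair satisfies*

$$
|D|\ge(1-\epsilon)|R|,\qquad U\le\frac K{1-\lambda}\Big[\frac{\overline V_{\rm ct}(R)+1}{\epsilon}+\log\frac n\alpha\Big],
$$

*where $K$ is universal.*

For individual rejections, a much simpler rule suffices.

**Proposition 1.** *For a monotone family of level at most $\alpha$, reject $j\in\mathcal C$ when $\phi_{\mathcal Z\cup\{j\}}(\tilde p_{\mathcal Z\cup\{j\}})=1$. This uses $m$ evaluations and rejects every $j$ with $\overline V_{\rm ct}(\{j\})=0$. Under (2), its familywise error rate is at most $-\log(1-\alpha)/(1-\lambda)$.*

### 3.3. Lower bounds for any black-box procedure

A *black-box procedure* receives $p$ and $R$, evaluates local tests at adaptively chosen sets and inputs, and returns $\overline V(R)$. It may use randomness and unlimited additional computation.

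**Theorem 3.** *Fix $\lambda$, $\alpha$ and $\epsilon\in(0,1)$, and let $t=t_n$ be integers with $t\to\infty$ and $t/n\to0$. Consider a black-box procedure that makes at most $2^t$ evaluations per set. Suppose it satisfies (1) for every diluting monotone family of level at most $\alpha$ and every distribution obeying (2).*

*Then, for all large $n$, there are such a family, a vector $p\in\{\lambda,1\}^n$ and a set $R$ for which $\overline V_{\rm ct}(R)\le t$, but*

$$
\overline V(R)\ge(1-\epsilon)\frac{t\log(n/t)}{\log(1/\lambda)}
$$

*with probability at least $1-\alpha-\epsilon$ over the procedure's randomness.*

When $t/\log n\to\infty$, this covers every procedure with polynomially many evaluations, and the leading term of Theorem 1 is sharp. The hard families are diluting, so Theorem 2 applies to them. The gap between the last two rows of Table 1 is therefore caused by letting the user choose the set.

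Closed testing, like KR's sorted and pre-ordered bounds, needs independence only among the nulls. Theorem 1 cannot be extended to that setting.

**Theorem 4.** *Fix $\lambda$, $\alpha$ and $\epsilon>0$, and let $k=\lfloor n^{1/3}\rfloor$. Consider a black-box procedure that makes at most $2^k$ evaluations per set. Suppose it satisfies (1) for every monotone family of level at most $\alpha$ whenever the null p-values are independent and superuniform, with no condition on the non-nulls.*

*Then, for all large $n$, there are such a family, a vector $p$ and a set $R$ of size $k$ for which $\overline V_{\rm ct}(R)=0$, but $\overline V(R)\ge k$ with probability at least $1-\alpha-\epsilon$.*

### 3.4. An outline of the proof

Theorems 1 and 2 use the same routine, which we call a *sweep*. It has parameters $\rho,b\in(0,1)$ and tolerances $\eta_j\in(0,\infty]$. The tolerances may be random, but are independent of the data and of all other randomness.

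Let $\star$ denote an omitted hypothesis. For $x\in([0,1]\cup\{\star\})^n$, let $\mathrm{acc}(x)\equiv1-\phi_S(x_S)$, where $S=\{j:x_j\ne\star\}$.

Coordinates not yet visited are represented by independent *fillers* $X_i$. For $i\in\mathcal C$, set $X_i=\star$. For $i\in\mathcal Z$, set

$$
X_i=\begin{cases}\star&\text{with probability }1-\rho,\\ 1&\text{with probability }\rho(1-\lambda),\\ \text{a uniform draw from }[0,\lambda]&\text{with probability }\rho\lambda.\end{cases}
$$

Given $x_1,\dots,x_{j-1}$, define

$$
\psi_j(y)\equiv\mathbb E_X\,\mathrm{acc}(x_1,\dots,x_{j-1},y,X_{j+1},\dots,X_n),\qquad c_j(y)\equiv\psi_j(\star)-\psi_j(y).
$$

Thus $c_j(y)$ is the loss in acceptance probability from including $j$ with value $y$. Let $\hat c_j(y)$ be its Monte Carlo estimate from $64n^2$ fresh draws of the fillers, using the same draws for all $y$. This estimate is nonincreasing in $y\in[0,1]$.

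**The sweep.** For $j=1,\dots,n$:

- **If $j\in\mathcal C$:** flag $j$ when $\hat c_j(p_j)>\eta_j$. An *admission rule* may admit an unflagged $j$, setting $x_j=p_j$. In all other cases set $x_j=\star$.
- **If $j\in\mathcal Z$:** draw a decoy $u_j$ uniformly from $[0,\lambda]$, and flag $j$ when $\hat c_j(u_j)>\eta_j$. Set $x_j=1$ with probability $\rho(1-\lambda)$ if flagged and $\rho$ if not. Otherwise set $x_j=\star$.

A sweep uses $128n^3$ evaluations. Let $T$ be the admitted candidates, $D$ the flagged candidates, and $F$ the flagged members of $\mathcal Z$. A subscript $j$ on these sets denotes intersection with $[j]$.

The first lemma shows that $|F|$ controls $V(D)$. Define

$$
\theta\equiv\log\Big(1+\frac{(1-\rho)(1-b)(1-\lambda)}{\lambda}\Big),\qquad \Lambda\equiv\log\frac{1-\rho+\rho\lambda}{(1-\rho)\,b}.
$$

Generate all of the sweep's randomness, other than that of the admission rule, from one array of independent uniforms. For $T\subseteq\mathcal C$, the *forced run* uses this array and admits exactly $T$, whether or not its members are flagged. Let $D(T)$ and $F(T)$ be its flagged indices in $\mathcal C\setminus T$ and in $\mathcal Z$. Every actual run coincides with the forced run for its own admitted set.

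**Lemma 1.** *Let $\mathcal E(T)\equiv\exp\{\theta V(D(T))-\Lambda|F(T)|\}$. Under (2), for every $\kappa\in(0,1)$,*

$$
\mathbb E\sum_{T\subseteq\mathcal C}\kappa^{|T|}(1-\kappa)^{m-|T|}\,\mathcal E(T)\le1.
$$

The second lemma tracks the acceptance probability $\Phi_j\equiv\psi_j(x_j)$, which starts at $\Phi_0\equiv\mathbb E_X\,\mathrm{acc}(X)$ and ends at $\Phi_n=\mathrm{acc}(x)$. Each admission lowers it only slightly, while each flagged decoy raises it on average. Since it cannot exceed one, few decoys are flagged.

**Lemma 2.** *Fix $p$ and $\eta>0$. Then $\Phi_0\ge1/2$, and the following processes are submartingales with respect to the sweep's randomness.*

1. *If all $\eta_j=\eta$, and admission decisions use no future randomness:*

$$
\Phi_j+\eta|T_j|-\rho\lambda\eta|F_j|+\frac j{8n}.
$$

2. *If the family is diluting, the $\eta_j$ are independent and uniform on $(0,\eta)$, and each unflagged candidate is admitted independently with probability $\kappa$:*

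$$
\Phi_j+\kappa\eta|D_j|-\rho\lambda\eta|F_j|+\frac j{8n}.
$$

For Theorem 1, we admit only members of $R$. The user then influences $T$, and Lemma 1 charges about $\log\binom m{|T|}$ for this freedom. For Theorem 2, we admit at random. The law of $T$ then nearly matches the weights in Lemma 1, and the charge is only of order $\kappa|D|$.

## 4. Comparisons to earlier work

### 4.1. Comparing guarantees

Efficient closures are known for several special families:

- monotonically weighted Bonferroni tests (Hommel, Bretz and Maurer, 2007);
- Simes tests (Goeman et al., 2019);
- symmetric monotone tests (Goeman and Solari, 2011; Dobriban, 2020) and separable tests (Tian et al., 2023);
- forest-structured reference families (Durand et al., 2020);
- certain knockoff tests (Li, Maathuis and Goeman, 2024).

Where these shortcuts apply, they are much faster than our procedures and avoid the losses in Table 1. Each depends on the form of the tests, whereas Theorem 1 covers every monotone family.

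KR and Meah, Blanchard and Roquain (2024) give explicit bounds along particular paths, without comparison to a general closure. The hardness result of Blanchard, Neuvial and Roquain (2020) concerns computing one particular bound. Theorems 3 and 4 instead apply to every valid black-box bound and need no complexity conjecture.

### 4.2. Comparing proof techniques

Steering a conditional acceptance probability one coordinate at a time is an idea from collective coin flipping and computational concentration of measure (Kalai, Komargodski and Raz, 2018; Mahloujifar and Mahmoody, 2019; Etesami, Mahloujifar and Mahmoody, 2020). Those arguments move a random point into a fixed set by altering coordinates. Here the data are arbitrary, candidates may be omitted but not altered, and each omission changes the test.

The exponential product in Lemma 1 follows KR, and the use of large p-values as stand-ins for nulls follows Storey, Taylor and Siegmund (2004). The new difficulty is that flags depend on data on both sides of the current index, which we handle by a change of measure. The sum over $T$ is a sample compression argument (Littlestone and Warmuth, 1986).

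Proposition 1 uses the leave-one-out reasoning of adaptive Bonferroni procedures (Finner and Gontscharuk, 2009). Hiding a random set inside an oracle is a standard route to query lower bounds (e.g. Feige, Mirrokni and Vondrák, 2011).

### 4.3. Comparing assumptions

Our benchmark is closed testing on truncated p-values. This is no restriction for knockoff signs, or for tests that already ignore the values above a cutoff, such as the truncated product test (Zaykin et al., 2002). For other tests it can weaken the benchmark.

Lemma 1 uses monotonicity but not the level of the local tests. Miscalibrated tests can therefore affect the power of the procedures in Theorems 1 and 2, but not their validity.

## 5. Conclusion

For monotone local tests and independent truncated p-values, we have determined to first order what black-box procedures lose by evaluating polynomially many tests. For fixed $\lambda$ and $\alpha$, and $\log n\ll t\ll n$, a closed testing bound of $t$ becomes $t\log(n/t)/\log(1/\lambda)$ in the worst case. For diluting families, the factor is constant when the algorithm chooses a set of nearly the same size. Exploration thus has a computational price in addition to its statistical one.

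These are theoretical guarantees. The constants and the degrees of the polynomials are large, and we report no simulations. We do not know whether the constant in Theorem 2 can be brought close to one, or whether truncation and dilution can be removed. Our lower bounds also leave open what can be gained by reading the code of the local tests.

# Supplementary materials

## A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Condition on the tolerances and on the uniforms that generate the fillers. For any vector $x$, the set

$$
B_j\equiv\{y\in[0,\lambda]:\hat c_j(y)>\eta_j\}
$$

is then a function of $(x_i)_{i<j}$ and $(p_i)_{i>j}$. By monotonicity, it is empty or an interval with left endpoint zero. Let $\tau_j$ be its length.

*A reference experiment.* Draw $p$ and independent decoys $u_1,\dots,u_n$. Given these, independently set $x_j=\tilde p_j$ with probability $\kappa$ if $j\in\mathcal C$, and with probability $\rho$ if $j\in\mathcal Z$. Otherwise set $x_j=\star$. Define

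$$
D^\circ\equiv\{j\in\mathcal C:x_j=\star,\ p_j\in B_j\},\qquad F^\circ\equiv\{j\in\mathcal Z:u_j\in B_j\},
$$

and

$$
g_j\equiv\begin{cases}e^\theta&\text{if }j\in D^\circ,\\ b&\text{if }j\in F^\circ\text{ and }x_j=\star,\\ 1&\text{otherwise.}\end{cases}
$$

Fix $j\in\mathcal H_0$ and let $\mathcal O_j\equiv\sigma((p_i,u_i,x_i)_{i\ne j})$. These variables are generated from $p_{-j}$ and independent noise, so by (2), $p_j$ is superuniform given $\mathcal O_j$. The set $B_j$ is $\mathcal O_j$-measurable. Hence

$$
\mathbb E_{\rm ref}[g_j-1\mid\mathcal O_j]\le(e^\theta-1)\tau_j-(1-b)(1-\rho)(1-\lambda)\frac{\tau_j}{\lambda}=0.
$$

Since $g_j=1$ unless $x_j=\star$, it follows that $\mathbb E_{\rm ref}[g_j\mid\mathcal O_j,x_j]\le1$.

Let $\mathcal G_j\equiv\sigma(x,(p_i,u_i)_{i>j})$. This is contained in $\sigma(\mathcal O_j,x_j)$, so $\mathbb E_{\rm ref}[g_j\mid\mathcal G_j]\le1$. Moreover, $g_i$ is $\mathcal G_j$-measurable for every $i>j$. Integrating out the null factors in increasing order of index gives

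$$
\mathbb E_{\rm ref}\big[e^{\theta V(D^\circ)}b^{|F^\circ|}\big]\le\mathbb E_{\rm ref}\prod_{j\in\mathcal H_0}g_j\le1. \tag{5}
$$

*Change of measure.* Fix $p$, $u$ and $T$. Compare the law of $x$ in the forced run with its reference law given that the included candidates are $T$.

The two laws have the same transition probabilities except at indices in $F^\circ$. There, the ratio of the forced to the reference probability is $1-\lambda$ if $x_j=1$. It is $r\equiv(1-\rho+\rho\lambda)/(1-\rho)\ge1$ if $x_j=\star$. The likelihood ratio is therefore at most $r^{|F^\circ|}$.

As functions of $x$, we have $D(T)=D^\circ$ and $F(T)=F^\circ$. Since $e^{-\Lambda}=b/r$,

$$
\mathbb E[\mathcal E(T)\mid p,u]\le\mathbb E_{\rm ref}\big[e^{\theta V(D^\circ)}b^{|F^\circ|}\mid p,u,T\big].
$$

Multiply by $\kappa^{|T|}(1-\kappa)^{m-|T|}$, which is the reference probability of $T$. Sum over $T$, take expectations, and apply (5). ∎

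**Proof of Lemma 2.** Given which fillers differ from $\star$, their values are independent uniforms truncated at $\lambda$. Truncation only increases values, so $\Phi_0\ge1/2$.

Condition on the first $j-1$ steps. Let $y$ be $p_j$ or $u_j$ according as $j\in\mathcal C$ or $j\in\mathcal Z$. Write $c=c_j(y)$, $\hat c=\hat c_j(y)$ and $e_j=|\hat c-c|$. Given $y$, the estimate $\hat c$ averages $64n^2$ independent variables in $[-1,1]$ with mean $c$. Thus $\mathbb E e_j\le1/(8n)$. In part 2, the probability of a flag given $y$ and $\hat c$ is $f\equiv\min(1,\hat c_+/\eta)$.

*Case $j\in\mathcal C$.* Here $\Phi_{j-1}=\psi_j(\star)$, so $\Phi_j-\Phi_{j-1}=-c\,I(j\in T)$. In part 1, admission requires $\hat c\le\eta$, so this is at least $-\eta I(j\in T)-e_j$. In part 2, its mean given $\hat c$ is

$$
-\kappa(1-f)c\ \ge\ -\kappa(1-f)\hat c_+-e_j\ \ge\ -\kappa\eta f-e_j.
$$

*Case $j\in\mathcal Z$.* Here $\Phi_{j-1}$ is the mean over $u_j$ of

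$$
(1-\rho)\psi_j(\star)+\rho(1-\lambda)\psi_j(1)+\rho\lambda\psi_j(u_j).
$$

Averaged over the coin that determines $x_j$, the variable $\Phi_j$ exceeds this expression by

$$
\Delta\equiv\begin{cases}\rho\lambda\,c&\text{if }j\text{ is flagged},\\ \rho\lambda\,[\psi_j(1)-\psi_j(u_j)]&\text{otherwise.}\end{cases}
$$

The second value is nonnegative by monotonicity. In part 1, we therefore have $\Delta\ge\rho\lambda\eta I(j\in F)-e_j$.

In part 2, dilution gives $\psi_j(1)\ge\psi_j(\star)$, so the second value is at least $\rho\lambda c_+$. A flag implies $\hat c>0$. Whether or not $j$ is flagged,

$$
\Delta\ge\rho\lambda\hat c_+-e_j\ge\rho\lambda\eta f-e_j.
$$

Taking expectations in each case proves both parts. ∎

## B. Proofs of Theorems 1 and 2 and Proposition 1

A monotone test that rejects $(1,\dots,1)$ rejects every input. Hence $\mathcal Z$ is accepted, and

$$
|R\cap\mathcal Z|\le\overline V_{\rm ct}(R). \tag{6}
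$$

The final vector $x$ of a sweep agrees with $\tilde p$ wherever it is not $\star$. Therefore

$$
\Phi_n=1\quad\Longrightarrow\quad|T\cap R|\le\overline V_{\rm ct}(R). \tag{7}
$$

Our default parameters are $\rho=1/2$ and $b=1/(1+\lambda)$. They give $\Lambda=2\log(1+\lambda)$, and so

$$
\theta\ge\log\Big(1+\frac{1-\lambda}4\Big)\ge\frac{1-\lambda}5,\qquad\frac{\Lambda}{\rho\lambda}\le4. \tag{8}
$$

Put $J\equiv\lfloor\log_2n\rfloor+2$.

**Proof of Theorem 1.** *Construction.* For each $v\in\{1,2,4,\dots,2^{J-1}\}$, prepare $5n$ independent sweeps with all tolerances equal to $\eta=1/(8v)$. There are $N=5nJ$ sweeps in total. Their randomness is drawn once and reused for every $R$.

Given $R$, run each sweep, admitting an unflagged candidate exactly when it lies in $R$ and fewer than $v$ have been admitted. Let $\overline V(R)$ be the minimum over the sweeps of

$$
|R\setminus D|+\frac1\theta\Big[\Lambda|F|+\log\Big((m+1)\binom m{|T|}\Big)+\log\frac N\alpha\Big]. \tag{9}
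$$

This takes $O(n^4\log n)$ evaluations.

*Validity.* Integrating Lemma 1 over $\kappa\in(0,1)$ gives

$$
\mathbb E\sum_{T\subseteq\mathcal C}\frac{\mathcal E(T)}{(m+1)\binom m{|T|}}\le1.
$$

By Markov's inequality and a union bound, with probability at least $1-\alpha$ this sum is at most $N/\alpha$ for all $N$ sweeps. This event does not involve $R$. On it, the second term of (9) bounds $V(D)$, whichever set $T$ is admitted. Since $V(R)\le|R\setminus D|+V(D)$, statement (1) follows.

*Power.* Fix $p$ and $R$. Let $v$ be the smallest power of two exceeding $t=\overline V_{\rm ct}(R)$, so that $v\le2t+1$. For a sweep with this $v$, part 1 of Lemma 2 gives

$$
\mathbb E\big[\Phi_n-\rho\lambda\eta|F|\big]\ge\frac12-\eta v-\frac18=\frac14.
$$

The variable inside the expectation is at most one, so it is positive with probability at least $1/4$. In that event, $\Phi_n=1$ and $|F|<8v/(\rho\lambda)$.

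By (7), $|T|\le t<v$, so the limit on admissions was never reached. Every candidate in $R$ thus lies in $T\cup D$, and (6) gives $|R\setminus D|\le2t$. Also,

$$
\log\binom m{|T|}\le\log\binom{m+t}t\le t\log(1+m/t)+t.
$$

Consequently,

$$
\overline V(R)\le2t+\frac1\theta\Big[t\log\Big(1+\frac mt\Big)+t+\frac{8\Lambda(2t+1)}{\rho\lambda}+\log\frac{(n+1)N}\alpha\Big]. \tag{10}
$$

The probability that all $5n$ sweeps fail is at most $(3/4)^{5n}\le4^{-n}$. Hence (10) holds for all $R$ with probability at least $1-2^{-n}$.

Substituting (8) gives the first bound of the theorem. For the second, take $\rho=b=\delta$ with $(1-\delta)^{-2}=1+\epsilon$. Concavity of the logarithm gives $\theta\ge(1-\delta)^2\log(1/\lambda)$, and the claim follows from (10). ∎

**Proof of Theorem 2.** *Construction.* Use the default parameters. For each $k\in[n]$ and $\kappa\in\{2^{-1},\dots,2^{-J}\}$, run $11n$ independent sweeps as in part 2 of Lemma 2, with $\eta=1/(8\kappa k)$. There are $N=11n^2J$ sweeps, which take $O(n^5\log n)$ evaluations.

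In each sweep, let $\sigma$ be the first $j$ with $|D_j|=k$, or $n$ if there is none. List the pair $(D_\sigma,U)$, where

$$
U\equiv\frac1\theta\Big[\Lambda|F_\sigma|+|D_\sigma|\log\frac1{1-\kappa}+\log\frac{nN}\alpha\Big].
$$

Also list the trivially valid pairs $([k],k)$ for $0\le k\le n$.

*Validity.* Fix a sweep and an index $j$, and replace the tolerances after step $j$ by $\infty$. The flagged sets of this modified sweep are the sets $D_j$ and $F_j$ of the original one.

Given $p$ and all randomness except the admission coins, the modified sweep admits a set $T$ with probability either zero or $\kappa^{|T|}(1-\kappa)^{m-|T|-|D(T)|}$. Lemma 1 therefore gives

$$
\mathbb E\big[(1-\kappa)^{|D_j|}\exp\{\theta V(D_j)-\Lambda|F_j|\}\big]\le1.
$$

Markov's inequality and a union bound over the $n$ indices and $N$ sweeps prove part 1.

*Power.* Fix $p$ and a nonempty $R$, and put $k=|R|$ and $t=\overline V_{\rm ct}(R)$. If $40(t+1)/(\epsilon k)>1/2$, the pair $([k],k)$ suffices. Otherwise choose a grid value $\kappa$ with

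$$
\frac{40(t+1)}{\epsilon k}\le\kappa\le\frac{80(t+1)}{\epsilon k}.
$$

For a sweep with these $k$ and $\kappa$, optional stopping in Lemma 2 gives

$$
\mathbb E\big[\Phi_\sigma-\rho\lambda\eta|F_\sigma|\big]\ge\frac12-\kappa\eta k-\frac18=\frac14.
$$

So with probability at least $1/4$, we have $\Phi_\sigma>0$ and $|F_\sigma|<8\kappa k/(\rho\lambda)$.

Realize the admission decisions for successive unflagged candidates in $R$ by an infinite sequence of independent Bernoulli($\kappa$) coins. Let $s=\lceil20(t+1)/\kappa\rceil$. The number of successes among the first $s$ coins is at most $t$ with probability at most

$$
2^t(1-\kappa/2)^s\le2^te^{-10(t+1)}<1/20.
$$

Call the sweep *successful* if the preceding event of probability at least $1/4$ occurs and this number exceeds $t$. Success has probability at least $1/5$, and its definition depends only on $R$ and $\kappa$.

Consider a successful sweep. If $|D_\sigma|<k$, then $\sigma=n$ and $\Phi_n=1$. By (7), fewer than $s$ candidates in $R$ were unflagged. Using (6), $s-1\le\epsilon k/2$ and $t\le\epsilon k/80$, we obtain

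$$
|D_\sigma|\ge k-t-\epsilon k/2\ge(1-\epsilon)k.
$$

This is also true if $|D_\sigma|=k$. Finally, (8) and $\log\frac1{1-\kappa}\le2\kappa$ give

$$
U\le\frac5{1-\lambda}\Big[34\kappa k+\log\frac{nN}\alpha\Big],\qquad\kappa k\le\frac{80(t+1)}\epsilon.
$$

The probability that some pair $(R,\kappa)$ has no successful sweep is at most $2^nJ(4/5)^{11n}\le2^{-n}$. ∎

**Proof of Proposition 1.** If $\overline V_{\rm ct}(\{j\})=0$, then $j\in\mathcal C$ by (6), and every set containing $j$ is rejected. Hence the rule rejects $j$.

For $j\in S$, let $\tau_j(S)$ be the length of the interval of values $y$ for which $\phi_S$ rejects the vector with $y$ in position $j$ and ones elsewhere. By monotonicity, $\phi_S$ rejects whenever some coordinate lies in its interval. Thus $\prod_{j\in S}(1-\tau_j(S))\ge1-\alpha$, which gives $\sum_{j\in S}\tau_j(S)\le-\log(1-\alpha)$.

The set $\mathcal Z\cup\{j\}$ is a function of $p_{-j}$. Applying (2) twice, for $j\in\mathcal H_0$,

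$$
\Pr\{j\text{ is rejected}\}\le\mathbb E\,\tau_j(\mathcal Z\cup\{j\})\le\frac{\mathbb E[\tau_j(\mathcal Z\cup\{j\})\,I(j\in\mathcal Z)]}{1-\lambda}.
$$

Sum over $j\in\mathcal H_0$ and apply the preceding bound with $S=\mathcal Z$. ∎

## C. Proofs of Theorems 3 and 4

Both proofs construct two families that few evaluations cannot distinguish. With the first family, $R$ contains many nulls, so a valid procedure must report a large bound. With the second, closed testing certifies $R$.

We repeatedly use one fact: a uniform $a$-subset of an $N$-set contains $i$ specified elements with probability at most $(a/N)^i$.

**Proof of Theorem 3.** *Parameters.* Put $L=\log(n/t)$, which tends to infinity. Choose $\delta\in(0,1/2)$ so small that $\gamma\equiv\lambda(1-2\delta)$ satisfies

$$
(1-\epsilon)\frac{\log(1/\gamma)}{\log(1/\lambda)}\le1-2\delta.
$$

Set $a=2\lambda/(1-\lambda)$ and

$$
k=\Big\lceil\frac{(1-\epsilon)tL}{\log(1/\lambda)}\Big\rceil,\qquad h=\Big\lceil\frac k{\delta\lambda}\Big\rceil,\qquad r=\lceil8^{1/\delta}\rceil k,
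$$

$$
s=\lceil t+(1+a)h\rceil,\qquad\ell=\lceil(1-\delta)t\rceil,\qquad M=\lceil t\gamma^{-k}\rceil.
$$

Then $h,r,s=O(tL)=o(n)$, and $\log M\le(1-2\delta+o(1))\,tL$.

Call a coordinate *on* if it is at most $\lambda$, and *off* otherwise. Both families reject $(S,x)$ whenever

$$
\#\{\text{on coordinates}\}-a\,\#\{\text{off coordinates}\}\ge t. \tag{11}
$$

Under uniform inputs, each coordinate contributes a term of mean $-\lambda$. Hence $\lambda e^\beta+(1-\lambda)e^{-\beta a}\le1$ for some $\beta>0$ depending only on $\lambda$, and (11) has probability at most $e^{-\beta t}$.

*The first family.* Draw a uniform $h$-subset $H\subseteq[n]$. For $i\le M$, independently draw a uniform $k$-subset $E_i\subseteq H$ and a uniform $(r-k)$-subset $A_i\subseteq H^c$. Put $R_i=E_i\cup A_i$.

The test $\phi^1_S$ rejects if (11) holds, or if $|S|\le s$ and some $i$ satisfies

$$
|S\cap A_i|\ge\ell,\qquad|S\cap R_i|\ge t,\qquad\text{all coordinates in }S\setminus(H\setminus E_i)\text{ are on}. \tag{12}
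$$

This family is monotone. Condition (12) requires $S\cap H^c$ to have at least $\ell$ members, all on. The level is therefore at most $e^{-\beta t}+\lambda^\ell$, which is at most $\alpha$ for large $n$.

The family is also diluting. Deleting an off coordinate preserves (11). If (12) holds, any off coordinate lies outside $R_i$, so deleting it preserves (12).

*The data.* Let $\mathcal H_0=H$. Independently, each null p-value equals $\lambda$ with probability $\lambda$ and equals one otherwise. Every non-null p-value equals $\lambda$. Assumption (2) holds for each realization of the family.

Let $X$ be the set of nulls that are on. With probability $1-o(1)$, $|X|\ge(1-\delta)\lambda h$. Given such an $X$, each $E_i$ lies in $X$ with probability at least $((|X|-k)/h)^k\ge\gamma^k$. So with probability $1-o(1)$ there is a first index $I$ with $E_I\subseteq X$.

Put $R=R_I$, so that $V(R)=k$. Validity implies

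$$
\Pr\{I\text{ exists and the procedure, given }\phi^1,\text{ returns }\overline V(R)\ge k\}\ge1-\alpha-o(1). \tag{13}
$$

*The second family.* Put $H'=H\setminus E_I$. The test $\phi^2_S$ rejects if (11) holds, or if

$$
|S|\le s,\qquad|S\cap R|\ge t,\qquad\text{all coordinates in }S\setminus H'\text{ are on}. \tag{14}
$$

As before, this family is monotone and diluting. Its level is at most $e^{-\beta t}+\lambda^t\le\alpha$.

At the observed $p$, all off coordinates lie in $H'$, and there are at most $h$ of them. A set with $|S\cap R|\ge t$ is thus rejected by (14) if $|S|\le s$, and by (11) otherwise. Hence $\overline V_{\rm ct}(R)<t$ for $\phi^2$.

*Indistinguishability.* Condition on the existence of $I$, on $(p,R,H')$, and on the procedure's randomness. This fixes $\phi^2$ and the evaluations that the procedure makes when given $\phi^2$. At one such evaluation, the two families can differ only if $|S|\le s$ and one of the following occurs.

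(i) *$|S\cap R|\ge t$ and $|S\cap A_I|<\ell$.* The construction is invariant under relabelling, and permutations of $R$ fix $(p,R,H')$. So $E_I$ is conditionally a uniform $k$-subset of $R$. Among any fixed $t$ members of $S\cap R$, more than $\delta t$ would have to lie in $E_I$. This has probability at most $2^t(k/r)^{\delta t}\le4^{-t}$.

(ii) *$|S\cap A_i|\ge\ell$ for some $i\ne I$.* Condition further on $H$ and $I$. The sets $A_i$ with $i\ne I$ are still uniform in $H^c$, because $I$ depends only on $X$ and the sets $E_i$. The probability is therefore at most

$$
M\binom s\ell\Big(\frac r{n-h}\Big)^\ell\le M\Big(\frac{esr}{\ell(n-h)}\Big)^\ell.
$$

The last base is $O(L^2t/n)=e^{-(1-o(1))L}$. The bound is thus at most $\exp\{-(\delta-o(1))tL\}\le4^{-t}$ for large $n$.

Summing over at most $2^t$ evaluations, the two executions coincide except with probability at most $2^{1-t}$. So (13) also holds with $\phi^2$ in place of $\phi^1$. By averaging, some value of $(p,R,H')$ has conditional probability at least $1-\alpha-o(1)$. ∎

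**Proof of Theorem 4.** *Parameters.* Set

$$
d=\lceil4k\log n\rceil,\qquad q=\frac\alpha{2d},\qquad h=\lceil2k/q\rceil,\qquad g=2^{16}h.
$$

Then $g=O(n^{2/3}\log n)=o(n)$, and $q\le\lambda$ for large $n$. Now call a coordinate *on* if it is at most $q$. Both families reject a nonempty $S$ whenever

$$
\#\{\text{on coordinates}\}\ge|S|/d. \tag{15}
$$

By Markov's inequality, this has probability at most $\alpha/2$ under uniform inputs.

*The first family.* Draw a uniform $h$-subset $H$. For each $k$-subset $E\subseteq H$, independently draw a uniform $g$-subset $A_E\subseteq H^c$. The test $\phi^1_S$ also rejects if all of the following hold:

- $|S|>d$, and exactly one $E$ satisfies $|S\cap A_E|\ge|S|/2$;
- for this $E$, $|S\cap(H\cup A_E)|\ge3|S|/4$;
- some coordinate in $S\cap E$ is on.

The set $E$ depends on $S$ and not on the input. So the family is monotone, with level at most $\alpha/2+kq\le\alpha$.

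*The data.* Let $\mathcal H_0=H$. Independently, each null p-value equals $q$ with probability $q$ and equals one otherwise. With probability $1-o(1)$, the set $X$ of nulls that are on has $k\le|X|\le3k$.

On this event, let $R$ be a uniform $k$-subset of $X$. Set the non-null p-values to one on $A_R$ and to $q$ elsewhere, so that $\mathcal Z=(H\setminus X)\cup A_R$. Off this event, set all non-null p-values to $q$.

The nulls are independent and superuniform, and $V(R)=k$. So with probability at least $1-\alpha-o(1)$, the set $R$ is defined and the procedure, given $\phi^1$, returns $\overline V(R)\ge k$.

*The second family.* The test $\phi^2_S$ rejects if (15) holds, or if

$$
|S|>d,\qquad|S\cap(\mathcal Z\cup X)|\ge3|S|/4,\qquad\text{some coordinate in }S\cap R\text{ is on}. \tag{16}
$$

This family is also monotone, with level at most $\alpha$. Suppose that $S$ meets $R$ and (15) fails at $p$. Then $|S|>d$ and $|S\cap\mathcal Z|>(1-1/d)|S|$, so (16) holds. Hence $\overline V_{\rm ct}(R)=0$.

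*Indistinguishability.* Condition on $(p,X,R)$ and on the procedure's randomness. Note that $\mathcal Z\cup X=H\cup A_R$. At an evaluation made when the procedure is given $\phi^2$, the families can differ only if $|S|>d$ and one of the following occurs.

(i) *$|S\cap(H\cup A_R)|\ge3|S|/4$ and $|S\cap A_R|<|S|/2$.* Since $3k\le d/8$ for large $n$, more than $|S|/8$ members of $S$ then lie in $H\setminus X$. By symmetry, $H\setminus X$ is a uniform $(h-|X|)$-subset of $\mathcal Z$. The probability is at most $2^{|S|}(h/g)^{|S|/8}=2^{-|S|}$.

(ii) *$|S\cap A_E|\ge|S|/2$ for some $E\ne R$.* Given also $H$, these sets $A_E$ are still uniform in $H^c$. For large $n$, the probability is at most $n^k2^{|S|}(g/(n-h))^{|S|/2}\le n^k2^{-|S|}$.

Because $|S|>4k\log n$, both bounds are at most $4^{-k}$ for large $n$. Summing over at most $2^k$ evaluations, the executions coincide except with probability at most $2^{1-k}$. Averaging over $(p,X,R)$ completes the proof. ∎
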